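\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amsfonts}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LVR}{\mathrm{LVR}}
\newcommand{\REV}{\mathrm{REV}}
\newcommand{\ARB}{\mathrm{ARB}}

\begin{document}
\title{The Arbitrage Floor of Passive Liquidity Provision under Free Entry}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Rebates and faster blocks lower the arbitrage that an automated market maker (AMM) suffers per unit of liquidity. Ma and Crapis observed that competing liquidity providers (LPs) respond to such savings by depositing more. We determine how far total arbitrage can fall if the AMM is also redesigned. Our model has a Brownian price, Poisson blocks of rate $\lambda$, no cost of capital, and inelastic orders whose size and rate do not depend on $\lambda$. We call an AMM \textit{passive} if it never cancels a quote. This allows any bonding curve, fixed fee tiers, and new quotes placed with a perfect oracle. With a rebate fraction $k<1$, the least total arbitrage of a passive AMM whose LPs earn zero profit is asymptotic, as $\lambda\to\infty$, to an explicit constant times $(1-k)^{1/3}\lambda^{-1/6}$. The square-root dependence on block time known for a fixed pool thus becomes a sixth root. The proof rests on a sharp trade-off between arbitrage and trading costs, which an ordinary pool of constant depth and constant fee attains asymptotically. The exponents persist for random order sizes, and in the pro-rata game of $N\ge3$ LPs in such a pool with the best fee.
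\end{abstract}

\section{Introduction}

Automated Market Makers (AMMs) let investors supply liquidity on a blockchain without managing quotes. A smart contract offers prices on behalf of these Liquidity Providers (LPs), and an offer stands until somebody takes it. When the market moves between two blocks, arbitrageurs take the offers that have become stale. Their profit is called \emph{Loss-Versus-Rebalancing} (LVR) \cite{lvr}.

Two prominent remedies are to rebate part of LVR to the LPs and to produce blocks faster. For a fixed pool with a positive fee, a rebate of a fraction $k$ scales LVR by $1-k$, and LVR falls with the square root of the block time \cite{mmr}. The pool does not stay fixed, however. Ma and Crapis \cite{mc} show that a rebate attracts deposits, so that total arbitrage is multiplied by at least $1-k$ and may even grow. They ask whether mitigation in applications can relieve the protocol layer at all. Their bonding curve and fee are given. A designer could answer the inflow by cutting the fee, changing the curve, or placing liquidity adaptively. This paper determines how much such a redesign can achieve.

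We view an AMM as a book of limit orders and call it \emph{passive} if it never cancels one. It may add orders by any rule, with full knowledge of the current price, subject to some finite bound on its depth. The price is a Brownian motion with volatility $\sigma$, and blocks arrive at Poisson rate $\lambda$. Inelastic liquidity traders submit orders of size $q$ at rate $\nu\le\lambda$. Capital has no opportunity cost. Two price scales appear throughout:
\begin{equation}\label{scales}
s=\frac{\sigma}{\sqrt{2\lambda}},\qquad
\ell=\Big(\frac{(1-k)s\sigma^2}{\nu}\Big)^{1/3}
=\frac{\sigma(1-k)^{1/3}}{\nu^{1/3}(2\lambda)^{1/6}} .
\end{equation}

Our first result is a trade-off. If traders pay an average cost $c$ per unit at a passive AMM, then its LVR per unit of time is at least
$$
sq\Big(\frac{\sigma^2}{(c+2s)^2}-\nu\Big).
$$
A pool with constant depth and a constant fee, which is the local form of Uniswap v2, attains this bound asymptotically when $s\ll c\ll\sigma/\sqrt\nu$. In this regime, and for orders of a single size, fee tiers, concentrated liquidity and oracle-guided placement give no first-order improvement.

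Our second result concerns free entry, which we model as zero LP profit. The least total arbitrage of a passive AMM then lies between $\nu q(\ell-2s)$ and $\nu q\ell$. The lower bound is positive when $(1-k)\lambda>4\nu$, and the two bounds are asymptotically equal as $(1-k)\lambda/\nu\to\infty$. To leading order, halving the block time lowers this floor by $11\%$, whereas the square-root law suggests $29\%$. Halving the floor takes blocks that are $64$ times faster, or a rebate of $87.5\%$.

Moreover, we obtain the same exponents in two variants. In the first, $N\ge3$ strategic LPs share a pool of constant depth pro rata, and the designer chooses the fee. In the second, order sizes follow any distribution with finite support, and we find the floor up to absolute constants when blocks are fast.

Sections 2 and 3 describe the market and its participants. Section 4 contains the trade-off, and Section 5 applies it to rebates and faster blocks. The proofs are in the appendix.

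\subsection{Literature Review}

The closest work is \cite{mc}, from which we take the pro-rata game, the inelastic trader and the rebate. Its Lemma 3 gives the factor $1-k$ for one pool. We bound all passive designs at once, obtain the factor $(1-k)^{1/3}$ for fast blocks, and show that it is attained. Unlike \cite{mc}, we let arbitrageurs pay fees, which is what makes block time matter. We also count the reverse trade of \cite{cj} as arbitrage, and we omit the elastic trader and the cost of capital.

\cite{mmr} derive the square-root law for a given pool under Poisson blocks, and \cite{nt} treat general block times for a pool of constant depth. The exponential overshoot and the arbitrage intensity $A$ used below come from these papers. \cite{prop} compares the LVR of pools with that of AMMs that re-centre their quotes. The view of an AMM as an order book is standard \cite{lob}.

Several papers make liquidity endogenous. \cite{hrs} show that a higher fee can lower trading costs by attracting deposits. \cite{mp} choose the fee that minimizes trading costs when LPs break even in a one-period model. \cite{cbmn} study fees under competitive entry by simulation, and \cite{jy} study how block speed affects pool depth. These papers work with a given type of pool. For a single pool, our exponents can be guessed by inserting the formula of \cite{mmr} into a break-even calculation like that of \cite{mp}. Our main contribution is the matching lower bound for every passive design, with the sharp constant. We know of no earlier bound of this kind.

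Finally, \cite{toth} argue that a diffusing price forces the average order book to vanish linearly near the price. The same effect drives our lower bound. Our proof that equilibria exist is the argument of \cite{rs} for symmetric Cournot games.

\section{Model Setup}

The fundamental price of the risky asset is $p(t)=p(0)+\sigma B(t)$, where $B$ is a standard Brownian motion. Blocks occur at the times $0=t_0<t_1<\cdots$ of an independent Poisson process of rate $\lambda$, and $p_n=p(t_n)$. The increments $p_{n+1}-p_n$ are then independent, with density $e^{-|x|/s}/(2s)$ and variance $2s^2=\sigma^2/\lambda$.

The \emph{book} of an AMM consists of two measures on prices, the asks and the bids. Prices include fees. An ask below the current price, or a bid above it, is \emph{mispriced}. The book starts empty. We require a constant $D$, which may depend on the AMM and on all parameters, such that no price interval of length one ever holds more than $D$ units.

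\begin{definition}
An AMM is \emph{passive} if orders leave its book only by being filled. It may add orders by any randomized rule that depends on the past and present, including the fundamental price and the identity of past traders.
\end{definition}

A constant function market maker with fixed liquidity and a fixed fee, paid out separately, is passive: a purchase consumes asks and creates bids, and changes nothing else. The same holds for several such pools side by side. Raising a fee or withdrawing a position cancels orders and is not passive.

The \emph{flat pool} with fee $f>0$ and depth $d>0$ has a mid price $m$, initially $p_0$. Its asks have density $d$ on $[m+f,\infty)$ and its bids have density $d$ on $(-\infty,m-f]$. A purchase of $x$ units raises $m$ by $x/d$, and a sale lowers it by $x/d$. The flat pool uses no oracle.

\begin{remark}
The model also has a geometric reading. Let $p$ be a driftless log price. Give an order for $x$ units at log price $a$ the size $xe^{a/2}$, measure traders' orders in the same way, and measure gains in block $n$ in units of $e^{p_n/2}$. The constant product curve then has constant density. A fill at log distance $y$ transfers $2\sinh(y/2)\ge y$ per unit of size, so trading costs and LVR only grow. The lower bounds of Theorems \ref{tradeoff}, \ref{floor} and \ref{sizes} therefore hold in this reading too.
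\end{remark}

\section{Sequential Game}

Each block has three steps. The AMM may add orders after each step. Only those added after Step 2 may be mispriced. A \emph{rate} is the limit of $\lambda/n$ times an expected total over the first $n$ blocks, and we consider AMMs for which the rates below exist and are finite. Gains are valued at the current fundamental price.

\subsection{Arbitrageurs}
In Step 1, an arbitrageur fills every mispriced order. Let $V$ be the rate of volume and $\LVR$ the rate of profit in this step. Given that the price jumps over a resting order, it overshoots by an exponential amount with mean $s$, wherever the order is. Hence
\begin{equation}\label{overshoot}
\LVR=sV .
\end{equation}

\subsection{Liquidity Traders}
In Step 2, a liquidity trader arrives with probability $\nu/\lambda$, and buys or sells $q$ units with equal probability. Arrival and direction are independent of everything before. The book must hold at least $q$ units on each side, and the trader takes the best ones. Let $C$ be the rate at which traders lose relative to the fundamental price. The \emph{trading cost} per unit is $c=C/(\nu q)$.

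\subsection{Reverse Trades}
In Step 3, an arbitrageur fills any mispriced orders that the AMM added after Step 2. Let $\REV\ge0$ be the rate of profit in this step.

\subsection{LP Deposits and Profits}
A fraction $k\in[0,1)$ of LVR is rebated to the LPs. \emph{Total arbitrage} and LP profit are
$$
\ARB=(1-k)\LVR+\REV,\qquad \Pi=C-\ARB .
$$
We model permissionless provision in two ways. For a general AMM, \emph{free entry} means $\Pi=0$, as in the limit of many LPs in \cite{mc}. For the flat pool we also study the \emph{pro-rata game}. There the fee is given, and $N$ LPs simultaneously choose deposits $d_i\ge0$ before the first block. The depth is $d=\sum_i d_i$, and LP $i$ receives $(d_i/d)\Pi(d)$, or zero if $d=0$.

\section{Main Results}

We first evaluate the flat pool and then compare it with all passive AMMs.

\begin{lemma}\label{flat}
For the flat pool, let $F=f\nu q$ and $A=\frac{s\sigma^2}{2(f+s)}$. All rates exist, $\Pi$ is continuous in $d>0$, and
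$$
c=f+\frac{q}{2d},\qquad |\LVR-Ad|\le s\nu q,\qquad F\le \Pi+(1-k)Ad\le 2F .
$$
\end{lemma}

Lemma \ref{flat} says that LP profit has the form used in \cite{mc}, namely fee revenue from base demand less a cost per unit of depth, up to a factor of two in the revenue. The factor arises because a fee keeps part of the price impact from being arbitraged away.

\begin{theorem}\label{tradeoff}
(a) Every passive AMM with trading cost $c$ satisfies
$$
\LVR\ \ge\ sq\Big(\frac{\sigma^2}{(c+2s)^2}-\nu\Big).
$$
(b) Suppose that, directly after Step 1 of each block, the AMM may also cancel orders that are farther than $\frac32c+s$ from the price. Then the bound holds with $\frac89\sigma^2$ in place of $\sigma^2$.
\end{theorem}

The order of magnitude has a simple explanation. To offer a cost of $c$, the AMM must usually keep about $q$ units within a distance of about $c$ from the price. The price covers this distance in time $c^2/\sigma^2$, and each unit that it reaches loses $s$. For the exact constant, the proof values each order by what it would save a trader whose alternative is the marginal price of a flat pool. It then bounds the lifetime value of an order, wherever and whenever it is placed.

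Part (b) shows that the restriction that matters is on quotes near the price. LPs who move distant liquidity, as they do when adjusting a range, weaken the leading term by at most one ninth.

\begin{corollary}\label{optimal}
The flat pool with $f=c/2$ and $d=q/c$ has trading cost $c$ and $\LVR\le sq(\sigma^2/c^2+\nu)$. As $s/c\to0$ and $\nu c^2/\sigma^2\to0$, its LVR is within a factor $1+o(1)$ of the infimum over all passive AMMs with trading cost at most $c$.
\end{corollary}

Corollary \ref{optimal} is immediate from Lemma \ref{flat} and Theorem \ref{tradeoff}. The optimal pool is the one whose spread $2f$ equals the price movement $q/d$ caused by one order.

\section{Loss-Versus-Rebalancing Rebates and Faster Blocks}

Under free entry, everything that traders pay ends up with arbitrageurs. Low arbitrage thus requires a low trading cost. By Theorem \ref{tradeoff}, a low trading cost requires high arbitrage. The two requirements meet at the scale $\ell$ of Equation \ref{scales}.

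\begin{theorem}\label{floor}
(a) For every passive AMM, $\Pi\ge0$ implies $C\ge\nu q(\ell-2s)$, and $\Pi\le0$ implies $\ARB\ge\nu q(\ell-2s)$.

\noindent(b) Let $\ARB^*(k)$ be the infimum of total arbitrage over passive AMMs with $\Pi=0$. Then
$$
\nu q(\ell-2s)\ \le\ \ARB^*(k)\ \le\ \nu q\ell .
$$
\end{theorem}

Since $(2s/\ell)^3=4\nu/((1-k)\lambda)$, we obtain the following.

\begin{corollary}\label{rebate}
For all parameters, $\ARB^*(k)\ge\big((1-k)^{1/3}-(4\nu/\lambda)^{1/3}\big)\ARB^*(0)$. As $(1-k)\lambda/\nu\to\infty$,
$$
\ARB^*(k)\ \sim\ q\sigma\nu^{2/3}(1-k)^{1/3}(2\lambda)^{-1/6}.
$$
\end{corollary}

Corollary \ref{rebate} answers the question of \cite{mc} for passive AMMs in our model. A rebate combined with a redesign does reduce total arbitrage, but with fast blocks the best possible factor is the cube root of the nominal one. If LPs instead need an income $\Pi=R>0$ to pay for their capital, part (a) gives the same floor for $\ARB+R$, though not for $\ARB$ alone.

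Passivity is essential. Suppose that a market maker cancels everything after Step 1 and posts $q$ units at each of $p_n\pm c$. Its LVR is at most $\lambda qse^{-c/s}$, so it earns zero profit at some $c\le s(1+\ln(\lambda/\nu))$. Its total arbitrage is then $O(\lambda^{-1/2}\log\lambda)$. Faster blocks therefore favour active over passive quoting by a factor that grows polynomially in $\lambda$.

The AMM that gives the upper bound in Theorem \ref{floor} must recognize liquidity trades after the fact. The next result needs no such information, and it replaces zero profit by strategic deposits.

\begin{theorem}\label{game}
Let $N\ge3$ and $\theta_N=(\sqrt{N-1}-1)^2/N$. For every fee $f>0$, the pro-rata game has a pure Nash equilibrium, and every pure Nash equilibrium satisfies
$$
\ARB\ \ge\ \nu q\cdot\max\Big\{\theta_Nf-s,\ \frac{\theta_N\ell-3s}{2}\Big\}.
$$
If $f=(2\theta_N)^{-1/3}\ell$, every pure Nash equilibrium satisfies
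$$
\ARB\ \le\ C\ \le\ 1.2\,\theta_N^{-1/3}\,\nu q\ell .
$$
\end{theorem}

Here $\theta_3>0.05$, and $\theta_N$ increases to $1$. The first term of the maximum shows that with a fixed fee, total arbitrage stays bounded away from zero as blocks become faster. The second shows that three LPs already force the sixth root, whatever the fee. With many LPs, fast blocks and the stated fee, an ordinary pool is within $20\%$ of the floor of Theorem \ref{floor}.

Finally, let each trader independently draw a size $Q>0$ from a distribution with finite support. The book must be able to fill the largest size. Define
$$
\|Q\|=\int_0^\infty \Pr(Q>x)^{2/3}\,dx .
$$

\begin{theorem}\label{sizes}
With random order sizes, the infimum of total arbitrage over passive AMMs with $\Pi=0$ satisfies
$$
\tfrac1{20}\,\nu\|Q\|(\ell-4s)\ \le\ \ARB^*(k)\ \le\ 4\nu\|Q\|\ell .
$$
\end{theorem}

The constants in Theorem \ref{sizes} do not depend on the distribution, so with fast blocks $\|Q\|$ is the right measure of order size. The upper bound uses fee tiers that double from one pool to the next. The $x$th unit of an order is assigned to a tier whose fee is of order $\ell\Pr(Q>x)^{-1/3}$. We leave open the sharp constant for random sizes, as well as the floor with elastic traders or deterministic block times.

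\section{Appendix}

Throughout, $\zeta$ is an exponential variable with mean $s$, so that $\E\zeta^2=2s^2$ and $\E\zeta^3=6s^3$.

\subsection{Proof of Lemma \ref{flat}}

Let $z=p-m$. After Steps 1 and 3 we have $|z|\le f$. A price increment larger than $2f$ in absolute value makes the state after Step 1 independent of the earlier state. This has probability $e^{-2f/s}$ in each block. The expected gains and volumes in block $n$ therefore converge as $n\to\infty$, locally uniformly in $d$. Each of them is continuous in $d$, so the rates exist and are continuous.

The best ask is at distance $f-z$ from the price, and the best bid is at distance $f+z$. Both lie in $[0,2f]$, and their average is $f$. A trader pays a further $q/(2d)$ per unit, so $c=f+q/(2d)$.

A unit that the trader takes at distance $y$ creates an opposite order, on which the arbitrageur of Step 3 gains $(y-2f)^+$. The pool keeps $\min(y,2f)$, which is at least the distance of the best quote. Hence $R_1=C-\REV$ lies in $[F,2F]$. Let $R_2$ be $f$ times the rate of volume in Steps 2 and 3. Step 3 reverses at most the whole order, so $R_2\in[F,2F]$ as well.

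A trade of $x$ units that changes $z$ to $z'$ gives the pool a gain of $fx+\frac d2(z'^2-z^2)$. Each price increment raises $z^2$ by $\sigma^2/\lambda$ in expectation, and $z^2\le f^2$ at the end of each block. Summing over all trades and using Equation \ref{overshoot},
$$
R_1-sV=fV+R_2-\frac{d\sigma^2}{2},
\qquad\text{so}\qquad
\LVR=Ad+\frac{s}{f+s}(R_1-R_2).
$$
The last term is at most $sF/f=s\nu q$ in absolute value. With $\beta=(1-k)s/(f+s)\in[0,1]$,
$$
\Pi=R_1-(1-k)\LVR=(1-\beta)R_1+\beta R_2-(1-k)Ad ,
$$
which gives the last claim. \qed

\subsection{Proof of Theorem \ref{tradeoff}}

We analyze the asks; the bids are symmetric. Orders filled in Step 3 were added just before, and no trader sees them, so we ignore them. Every other ask is at or above the price when it is added. Let $\alpha_n$ be the measure of asks just before Step 2 of block $n$, and let $\mathcal F_n$ be the information at that moment. Then $\alpha_n$ is supported on $[p_n,\infty)$. For a passive AMM,
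$$
\alpha_{n+1}=\alpha_n+\eta_n-\varphi_n ,
$$
where $\eta_n$ consists of the asks added in between, and $\varphi_n$ consists of those filled in Step 2 of block $n$ or in Step 1 of block $n+1$. Let $U_n$ be the expected total mass of $\varphi_0,\dots,\varphi_{n-1}$.

\paragraph{Counting orders.}
Fix $L>0$. Consider the asks of $\alpha_0,\eta_0,\dots,\eta_{n-1}$ whose price is at most $\max_{i\le n}p_i+L$. Each has been filled or still rests in $[\min_{i\le n}p_i,\ \max_{i\le n}p_i+L]$. By Doob's inequality, this interval has expected length $O(\sqrt n)$. By the bound $D$ on depth, the expected mass of these asks is at most
\begin{equation}\label{count}
U_n+O(\sqrt n).
\end{equation}

\paragraph{A reference price.}
Fix $\gamma\ge0$ and $H\ge2\gamma$. Let $z(t)$ be the Skorokhod reflection of $p(t)-p(0)$ in $[-\gamma,\gamma]$, and let $m=p-z$. For $\gamma>0$, the process $m$ is continuous, has finite variation, and moves only when $|z|=\gamma$. For $\gamma=0$ we have $m=p$. Put $M=m+H$. A subscript $n$ denotes the value at time $t_n$. By symmetry $\E z_n=0$, so $\E[M_{n+1}-p_n]=H$.

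Let $c_n$ be the cost per unit of buying the cheapest $q$ units of $\alpha_n$. Since $a\ge M_{n+1}-(M_{n+1}-a)^+$ for every price $a$,
\begin{equation}\label{dual}
q\,\E c_n\ \ge\ qH-\E\int(M_{n+1}-a)^+\,\alpha_n(da).
\end{equation}

\paragraph{A potential.}
Let $G(x)=x^3/3-\gamma^2x$. For an ask at price $a$, define
$$
\Phi(t,a)=G\big(p(t)-\min\{a-H,\,m(t)\}\big)-G\big(z(t)\big).
$$
We apply It\^o's formula. For $\gamma>0$, the minimum moves only when it equals $m$ and $m$ moves. The argument of $G$ is then $\pm\gamma$, where $G'$ vanishes. Thus no $dm$ term appears in either summand. Since $G''(x)=2x$, the drift of $\Phi$ is
$$
\sigma^2\big(m-\min\{a-H,m\}\big)=\sigma^2(M-a)^+ .
$$
For $\gamma=0$ we have $\Phi=((M-a)^+)^3/3$, which has the same drift. The stochastic integral is a martingale because $G'$ is a polynomial. The time $t_{n+1}-t_n$ is exponential and independent of the price, so
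\begin{align}
\E[\Phi_{n+1}(a)-\Phi_n(a)\mid\mathcal F_n]
&=\sigma^2\int_0^\infty e^{-\lambda u}\,\E[(M(t_n+u)-a)^+\mid\mathcal F_n]\,du\notag\\
&=\frac{\sigma^2}{\lambda}\,\E[(M_{n+1}-a)^+\mid\mathcal F_n].\label{drift}
\end{align}

Next, $\Phi=G(x)-G(z)$, where $x=\max\{p-a+H,z\}$ lies between $-\gamma$ and $H+(p-a)^+$. The function $G$ decreases on $[-\gamma,\gamma]$ from $2\gamma^3/3$ to $-2\gamma^3/3$. It increases afterwards, and $G(2\gamma)=2\gamma^3/3$. As $H\ge2\gamma$, this gives
\begin{equation}\label{range}
-\tfrac43\gamma^3\ \le\ \Phi\ \le\ G\big(H+(p-a)^+\big)+\tfrac23\gamma^3,
\qquad \Phi=0\ \text{ if } a\ge p+H+\gamma .
\end{equation}

\paragraph{Summing over blocks.}
Let $S_n=\int\Phi_n\,d\alpha_n$. By (\ref{range}) and the bound on depth, $S_n$ is uniformly bounded, and all terms in the following identity are integrable:
\begin{equation}\label{telescope}
\int(\Phi_{n+1}-\Phi_n)\,d\alpha_n
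=S_{n+1}-S_n+\int\Phi_{n+1}\,d\varphi_n-\int\Phi_{n+1}\,d\eta_n .
\end{equation}
For an ask that the arbitrageur fills, $(p_{n+1}-a)^+$ is distributed as $\zeta$, conditionally on the fill. For an ask that the trader fills, $a\ge p_n$ and the next increment is independent of the fill, so $(p_{n+1}-a)^+$ is stochastically smaller than $\zeta$. Since $G$ increases on $[H,\infty)$, the $\varphi$ terms of the first $n$ blocks have expected sum at most $(\E G(H+\zeta)+\frac23\gamma^3)U_n$. By (\ref{range}) and (\ref{count}) with $L=H+\gamma$, the $\eta$ terms contribute at most $\frac43\gamma^3(U_n+O(\sqrt n))$. With
$$
K=\E G(H+\zeta)+2\gamma^3,
$$
Equations \ref{dual}, \ref{drift} and \ref{telescope} give
$$
q\sum_{i<n}\E c_i\ \ge\ nqH-\frac{\lambda K}{\sigma^2}U_n-O(\sqrt n).
$$
We add the same inequality for bids, divide by $2nq$ and let $n\to\infty$. Arrivals and directions are independent of the book, so the left side tends to $c$. The rate of fills in Steps 1 and 2 on the two sides together is $V+\nu q$. Hence
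\begin{equation}\label{master}
H-c\ \le\ \frac{K\,(V+\nu q)}{2q\sigma^2}.
\end{equation}

\paragraph{Part (a).}
Take $H=\frac32c+s$ and $\gamma=H/3$. Then $H-c=(c+2s)/2$, and
$$
K=8\gamma^3+8\gamma^2s+6\gamma s^2+2s^3\ \le\ \big(2\gamma+\tfrac43s\big)^3=(c+2s)^3 .
$$
By (\ref{master}), $V+\nu q\ge q\sigma^2/(c+2s)^2$. Equation \ref{overshoot} gives the claim.

\paragraph{Part (b).}
Take the same $H$ and $\gamma=0$. An ask cancelled in block $n+1$ has $a>p_{n+1}+H$, so $\Phi_{n+1}(a)=0$ and Equation \ref{telescope} still holds. Now $\Phi\ge0$, so the $\eta$ terms can be dropped and (\ref{count}) is not needed. Thus (\ref{master}) holds with
$$
K=\tfrac13(H^3+3H^2s+6Hs^2+6s^3)\ \le\ \tfrac13(H+2s)^3=\tfrac98(c+2s)^3 ,
$$
and $V+\nu q\ge\frac89q\sigma^2/(c+2s)^2$. \qed

\subsection{Proof of Theorem \ref{floor}}

If $c<\ell-2s$, then Theorem \ref{tradeoff} and the identity $(1-k)s\sigma^2=\nu\ell^3$ give $(1-k)\LVR\ge\nu q(\ell-s)$. So in all cases
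$$
\max\{C,\ (1-k)\LVR\}\ \ge\ \nu q(\ell-2s).
$$
Recall that $\ARB\ge(1-k)\LVR$. If $\Pi\ge0$, the maximum equals $C$. If $\Pi\le0$, it is at most $\ARB$. This proves (a) and the lower bound in (b).

For the upper bound, define the \emph{refilled pool}. It acts like the flat pool in Step 1. After Step 2 it replaces the orders that the trader took and leaves $m$ unchanged. It is passive, and $\REV=0$. Its mid price moves as that of a flat pool without traders. The proof of Lemma \ref{flat} therefore gives $\LVR=Ad$ and $c=f+q/(2d)$.

Take $f=\ell/2$ and $d=q/\ell$. Then $C=\nu q\ell$ and
$$
(1-k)\LVR\le(1-k)s\sigma^2q/\ell^2=\nu q\ell ,
$$
so $\Pi\ge0$. As $d$ increases, $C$ decreases and $\Pi$ tends continuously to $-\infty$. At the depth where $\Pi=0$, we have $\ARB=C\le\nu q\ell$. \qed

\subsection{Proof of Theorem \ref{game}}

Write $A_k=(1-k)A$ and $\theta=\theta_N$. Suppose that the other LPs deposit $y$ in total. By Lemma \ref{flat}, an LP who brings the depth to $u>y$ earns at least $(1-y/u)(F-A_ku)$. The LP can also deposit nothing. The supremum of its payoff is therefore at least
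$$
g(y)=\Big(\big(\sqrt F-\sqrt{A_ky}\big)^+\Big)^2 ,
$$
as one sees by taking $u=\sqrt{Fy/A_k}$ if $0<y<F/A_k$, and $u\to0$ if $y=0$. The function $g$ is convex.

\paragraph{Existence.}
Let $P(u)=\Pi(u)/u$ and $\bar u=\sup\{u:\Pi(u)>0\}$, which lies in $[F/A_k,2F/A_k]$. For $0<y<\bar u$, let $b(y)\le\bar u$ be the largest maximizer of $(u-y)P(u)$ over $u\ge y$. It exists by continuity, and the maximum is positive.

The function $b$ is nondecreasing. Otherwise there are $y<y'$ with $u=b(y)>u'=b(y')>y'$. Adding the two optimality inequalities gives $(y'-y)(P(u)-P(u'))\ge0$, so $P(u)\ge P(u')>0$. But then $u$ is strictly better than $u'$ against $y'$, a contradiction.

For a small $y_0>0$ we have $g(y_0)\ge2F/3\ge2F/N$. Also $g(y_0)\le(1-y_0/b(y_0))\cdot2F$ by Lemma \ref{flat}. Hence $y_0\le\frac{N-1}Nb(y_0)$. The nondecreasing map $y\mapsto\frac{N-1}Nb(y)$ thus sends $[y_0,\frac{N-1}N\bar u]$ into itself, and it has a fixed point $y^*$ by Tarski's theorem. It is an equilibrium for every LP to deposit $b(y^*)/N$.

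\paragraph{Equilibrium depth.}
In any pure equilibrium, $d>0$ because $g(0)>0$, and LP $i$ earns at least $g(d-d_i)\ge0$. By Lemma \ref{flat} and convexity,
$$
2F-A_kd\ \ge\ \Pi\ \ge\ N\,g\Big(\frac{N-1}Nd\Big).
$$
Let $t=A_kd/F$. If $t<1$, this reads $2-t\ge(\sqrt N-\sqrt{(N-1)t})^2$, which is equivalent to $(\sqrt{Nt}-\sqrt{N-1})^2\le1$. So $t\ge\theta$. This also holds if $t\ge1$. Therefore
\begin{equation}\label{depth}
A_kd\ \ge\ \theta F .
\end{equation}

\paragraph{Lower bound.}
Lemma \ref{flat} and (\ref{depth}) give
$$
\ARB\ge(1-k)\LVR\ge\theta F-s\nu q,
\qquad
\ARB=C-\Pi\ge C-(2-\theta)F .
$$
The first inequality is the first term of the maximum. We multiply it by $2-\theta$, multiply the second by $\theta$, and add. Since $\Pi\ge0$, Theorem \ref{floor} gives $C\ge\nu q(\ell-2s)$, and so
$$
2\ARB\ \ge\ \theta C-(2-\theta)s\nu q\ \ge\ \nu q(\theta\ell-3s).
$$

\paragraph{Upper bound.}
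We have $A_k\le\nu\ell^3/(2f)$. By (\ref{depth}),
$$
c=f+\frac q{2d}\ \le\ f+\frac{\ell^3}{4\theta f^2}.
$$
At $f=(2\theta)^{-1/3}\ell$, the right side equals $\frac32f\le1.2\,\theta^{-1/3}\ell$. Finally, $\ARB\le C$ because $\Pi\ge0$. \qed

\subsection{Proof of Theorem \ref{sizes}}

For $j\ge0$, let $I_j=\{x\ge0:8^{-j-1}<\Pr(Q>x)\le8^{-j}\}$. This is an interval; let $q_j$ be its length. Only finitely many $q_j$ are positive, and we use only those $j$. Put $b_j=2^j\ell$ and $W=\sum_j4^{-j}q_j$. Then
$$
\E Q\ \le\ \|Q\|\ \le\ W\ \le\ 4\|Q\| .
$$

\paragraph{Lower bound.}
We may assume that $\ell\ge4s$. We keep the notation $\alpha_n$. Let $M^j_0=p_0+b_j/2$, and let $M^j_n$ be the point of $[p_n,p_n+b_j]$ nearest to $M^j_{n-1}$. By symmetry, $\E[M^j_n-p_n]=b_j/2$.

For $x\in I_j$, a buyer takes the $x$th cheapest unit of $\alpha_n$ with probability at least $8^{-j-1}$. We bound the prices of these units as in (\ref{dual}), now with the reference price $M^j_n$. The expected cost of a buy order in block $n$ is then at least
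\begin{equation}\label{layers}
\frac{\ell W}{16}-\sum_j8^{-j-1}\,\E\int(M^j_n-a)^+\,\alpha_n(da).
\end{equation}

Consider a unit ask at price $a$, added at distance $x\ge0$ from the price. If its distance is at least $b_j$ in some block, then $a\ge M^j$ in that block. This remains true as long as the ask rests, because $M^j_{n+1}\le\max\{M^j_n,p_{n+1}\}$. If its distance becomes negative, it is filled. The ask therefore contributes to the $j$th integral only if $x<b_j$, and only until its distance first leaves $[0,b_j)$. It contributes at most $b_j$ per block.

Let $\tau$ be the number of price increments until this exit. If $y_i$ is the distance after $i$ increments, then $y_i(y_i-b_j)-i\sigma^2/\lambda$ is a martingale. The overshoot at either end is distributed as $\zeta$. Optional stopping gives
$$
\frac{\sigma^2}{\lambda}\,\E\tau=x(b_j-x)+sb_j+2s^2 .
$$
Since $8^{-j}=\ell^3/b_j^3$, the expected contribution of the ask to the sum in (\ref{layers}), over all blocks, is at most
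$$
\frac{\lambda\ell^3}{8\sigma^2}\sum_{j:\,b_j>x}\Big(\frac x{b_j}+\frac s{b_j}+\frac{2s^2}{b_j^2}\Big)
\ \le\ \frac{\lambda\ell^3}{8\sigma^2}\Big(2+\frac{2s}{\ell}+\frac{8s^2}{3\ell^2}\Big)
\ \le\ \frac{\lambda\ell^3}{2\sigma^2}.
$$
By (\ref{count}) with $L=\max_jb_j$, orders that can contribute are added at a rate of at most $V+\nu\E Q$ on the two sides together. We average (\ref{layers}) over blocks and add the same bound for sell orders:
$$
\frac{2C}{\nu}\ \ge\ \frac{\ell W}{8}-\frac{\ell^3}{2\sigma^2}\,(V+\nu\E Q).
$$
With $\nu\ell^3=(1-k)s\sigma^2$ and Equation \ref{overshoot}, this yields
$$
4C+(1-k)\LVR\ \ge\ \tfrac14\nu\ell W-s\nu\E Q\ \ge\ \tfrac14\nu\|Q\|(\ell-4s).
$$
If $\Pi=0$, the left side is at most $5\ARB$.

\paragraph{Upper bound.}
For each $j$, run a refilled pool with fee $b_j/2$ and depth $q_j/b_j$. The union of their books is a passive AMM with $\REV=0$, and its rates exist as in Lemma \ref{flat}. A trader could send the units with index in $I_j$ to pool $j$. Each of these is traded with probability at most $8^{-j}$, and their average expected cost is $b_j$. Taking the best units costs no more. Hence
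$$
C\le\nu\sum_j8^{-j}q_jb_j=\nu\ell W,
\qquad
(1-k)\LVR\le\sum_j\frac{(1-k)s\sigma^2q_j}{b_j^2}=\nu\ell W .
$$
Now multiply all depths by $t>0$. The mid prices are unaffected. The quantity $(1-k)\LVR$ is proportional to $t$, while $C$ is positive, continuous and nonincreasing in $t$. The two are thus equal for some $t$, and their common value lies between their values at $t=1$. For this $t$ we have $\Pi=0$ and $\ARB\le\nu\ell W\le4\nu\|Q\|\ell$. \qed

\end{document}
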